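# Inference Rules for Kernel Measures of Conditional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which inference rules are obeyed by the zeros of the normalized conditional cross-covariance operator, and show that no effective proof system yields them all. The valid rules form a $\Pi^1_1$-complete set, and those that mention only single variables form a $\Pi^0_2$-complete set. The second result holds for ordinary conditional independence as well, with counterexamples that have smooth positive densities. The same construction shows that conditional independence implication is undecidable for strictly positive distributions on finite alphabets, and for nonsingular Gaussian vectors.

## 1 Introduction

Learning a graphical model involves deduction as well as testing: some conditional independences are checked on data, and others are derived by rules such as the semigraphoid axioms [3, 16]. Fukumizu, Gretton, Sun and Schölkopf [6] base the testing step on the operator
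$$V_{YX|Z}=V_{YX}-V_{YZ}V_{ZX}.$$
For rich kernels, its vanishing depends only on the distribution. It expresses the weak conditional independence of Daudin [2], and becomes ordinary conditional independence when $Z$ is appended to $X$. The deduction step seems not to have been examined for this operator. If some of these operators vanish, which others must vanish?

For ordinary conditional independence, Studený [18] proved that no finite list of rules is complete. The closest results to ours are those of Li [11] and of Kühne and Yashfe [9], who proved that implication is undecidable for finite-valued variables. Their reductions rely on variables that are functions of other variables, so they do not cover strictly positive distributions or densities. Li [12] interpreted arithmetic using nested quantifiers over random variables, which an inference rule does not have. For scalar Gaussian variables, implication is decidable [1].

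In this paper, we determine the exact complexity of the question. The equation $V_{YX|Z}=O$ says that one operator is the product of two others. We use this to turn any finite system of multiplicative equations among contractions into an inference rule, and to realize its solutions by nearly independent variables. No functional dependence is needed, so the method also gives results for ordinary conditional independence. To our knowledge, these are the first undecidability results for strictly positive distributions, and the first to place implication strictly above the halting problem.

## 2 Inference rules for conditional cross-covariance operators

Random variables take values in standard Borel spaces, and Hilbert spaces are real. For a set $A$ of indices, $H_A$ is the space of centered square integrable functions of $X_A=(X_i)_{i\in A}$. The range of an operator $T$ is $\mathcal R(T)$.

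### 2.1 Statements, rules and their complexity

Assume, as in [6, Theorem 4], that each RKHS together with the constants is dense in $L^2$. The map $\Sigma_{XX}^{1/2}f\mapsto f-E[f(X)]$ then extends to a unitary from $\overline{\mathcal R(\Sigma_{XX})}$ onto the centered functions. It identifies the normalized cross-covariance operator with
$$V_{AB}:H_B\to H_A,\qquad V_{AB}f=E[f(X_B)\mid X_A],\qquad V_{BA}=V_{AB}^*.$$

A *statement* $(A,B|C)$ consists of three disjoint sets. It has two readings:

- In the *operator reading*, $V_{AB}=V_{AC}V_{CB}$. Equivalently, $E\,\mathrm{Cov}[f(X_A),g(X_B)\mid X_C]=0$ for all bounded $f,g$.
- In the *ordinary reading*, $X_A\perp\!\!\!\perp X_B\mid X_C$.

The ordinary reading implies the operator reading, and they agree if $C=\emptyset$. A *rule* is a finite set of statements, the hypotheses, together with one statement, the conclusion. It is *valid* over a class if every distribution in the class that satisfies the hypotheses satisfies the conclusion. A statement or rule is *elementary* if each of its sets has at most one element.

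We consider four classes of nondegenerate distributions:

- **(S)** real variables with a strictly positive $C^\infty$ density on a unit cube;
- **(C)** countably-valued variables with finite entropies and strictly positive joint probabilities;
- **(F)** finite-valued variables with strictly positive joint probabilities;
- **(G)** jointly Gaussian vectors, of any finite dimensions, with nonsingular joint covariance.

A set is $\Pi^0_1$ or $\Pi^0_2$ if it is defined by a decidable condition preceded by $\forall k$ or $\forall k\exists l$, respectively. It is $\Pi^1_1$ if it is defined by an arithmetical condition preceded by a universal quantifier over infinite sequences. It is *hard* for a class if every set in the class reduces to it by a computable map, and *complete* if it also belongs to the class. The following problems are complete for the three classes, respectively [17]: whether a machine runs forever, whether it prints infinitely many marks, and whether a decidable tree has no infinite branch.

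**Theorem 1.** *(i) In the operator reading, the rules valid over all distributions form a $\Pi^1_1$-complete set. This remains true if the sets in the statements have at most two elements.*

*(ii) In either reading, validity of elementary rules is $\Pi^0_2$-complete over all distributions, and over those with $I^{NOCCO}(X_i,X_j)=\|V_{ij}\|_{HS}^2<\infty$ for all $i\ne j$. It is $\Pi^0_2$-hard over every class containing (S) or (C).*

*(iii) In either reading, validity of elementary rules is $\Pi^0_1$-complete over (F) and over (G).*

None of these sets is recursively enumerable, so none has a sound and complete calculus with finite, checkable proofs. Hardness is proved in Sections 2.2–2.5, and membership in Section 2.6.

### 2.2 Distributions with prescribed operators

Call a finite or infinite matrix $M$, depending on $t\in(0,1]$, *small* if for every $k$ there is a constant $C_k$ with
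$$|M_{\alpha\beta}|\le C_k\,t\,(\alpha\beta)^{-k}\qquad(\alpha,\beta\ge1).$$
Products and transposes of small matrices are small. The next lemma uses an additive interaction expansion in the style of Lancaster [10].

**Lemma 2.** *Take finitely many elementary statements, such that no two conditional ones involve the same three indices. Let $M_{ij}=M_{ji}^T$, $i\ne j$, be small square matrices of a common size. Suppose that $M_{ij}=M_{ik}M_{kj}$ for each given $(i,j|k)$, and $M_{ij}=O$ for each given $(i,j|\emptyset)$.*

*For small $t$, each of (S) and (C) contains a distribution satisfying the statements in the ordinary reading, in which $X_i\perp\!\!\!\perp X_j$ only if $M_{ij}=O$. If the matrices are finite, so do (F) and (G).*

*Proof.* Choose a probability $\mu$ and centered orthonormal functions $\phi_\alpha$ as follows.

- For (S), take the uniform law on $[0,1]$ and $\phi_\alpha(x)=\sqrt2\cos(\pi\alpha x)$.
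- For (C), take $\mu(m)=1/(m(m+1))$, $m\ge1$. Let $\phi_\alpha$ vanish below $\alpha$ and be constant above $\alpha$. Then $|\phi_\alpha|\le\alpha+1$.
- For (F), take the uniform law on a large enough finite set.

Put $v_{ij}=\sum_{\alpha,\beta}(M_{ij})_{\alpha\beta}\phi_\alpha(x_i)\phi_\beta(x_j)$. This is uniformly $O(t)$, and is smooth in case (S). Define
$$p=1+\sum_{i<j}v_{ij}+\sum_{(i,j|k)}(v_{ik}v_{kj}-v_{ij}),$$
where the last sum runs over the given conditional statements.

Each summand in either sum integrates to zero in each of its variables. For $x_k$ in the last sum, this is the equation $M_{ij}=M_{ik}M_{kj}$. Hence, for small $t$, $p$ is a positive density with respect to the product of copies of $\mu$, and its pair marginals are $1+v_{ij}$. Its marginal on the indices of a given $(i,j|k)$ is
$$1+v_{ik}+v_{kj}+v_{ik}v_{kj}=(1+v_{ik})(1+v_{kj}),$$
which gives conditional independence.

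For (G), use the covariance matrix with diagonal blocks $I$ and off-diagonal blocks $M_{ij}$. It is positive definite for small $t$, and the required partial covariances vanish. $\square$

### 2.3 Operator equations as rules

A *system* consists of finitely many equations $w=w'$ or $w=0$, and a target $g$. Here $w,w',g$ are nonempty words in finitely many unknowns $x$ and their adjoints $x^*$. A *witness* is a solution by contractions on a Hilbert space for which $g\ne0$.

**Theorem 3.** *From a system one can compute an elementary rule, with an unconditional conclusion, such that:*

*(i) If the rule fails in the operator reading, the system has a witness. If it fails for finite-valued variables, there is a finite-dimensional witness.*

*(ii) If the system has a witness, the rule fails in the ordinary reading in (S) and in (C). Given a finite-dimensional witness, it also fails in (F) and in (G).*

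Because the conclusion is unconditional, a counterexample in the ordinary reading is also one in the operator reading.

*Proof.* **Normal form.** We introduce *labels*: symbols $e,\pi,y$, a symbol $y_x$ for each unknown, the letters $x,x^*$, and all nonempty suffixes of words in the system. Each label $a$ stands for an operator $T_a$, with $T_e=I$. Write $\langle a,b;c\rangle$ for the equation $T_a^*T_b=T_c$. We impose
$$\langle\pi,\pi;\pi\rangle,\quad\langle y,y;\pi\rangle,\quad\langle y_x,y_x;\pi\rangle,\quad\langle y,y_x;x\rangle,\quad\langle x,e;x^*\rangle,\quad\langle l^*,w;lw\rangle,\tag{1}$$
the last for each suffix $lw$ of length at least two, with first letter $l$. We replace each equation $w=w'$ by $\langle e,w;w'\rangle$, and each $w=0$ by $T_w=O$.

A witness on $H$ extends to a solution of these equations by contractions. If $\dim H=\infty$, identify $H\oplus H$ with $H$ and put
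$$T_\pi=I,\qquad T_y\xi=(\xi,0),\qquad T_{y_x}\xi=(x\xi,(I-x^*x)^{1/2}\xi).$$
If $\dim H<\infty$, work on $H\oplus H$. Use the same formulas on the first summand, and let every operator except $T_e$ vanish on the second.

**The rule.** There are variables indexed by $0,1,2,3$, by the labels, and by further indices called *ports*. We impose $(1,0|e)$, and $(1,0|r)$ for every port $r$. Set
$$B=V_{10},\qquad F_a=B\,V_{0a}V_{a1}B.$$
Thus $B=V_{1r}V_{r0}$ for every port, and $F_e=BB^*B$.

A *link* $r\xrightarrow{a}m$ consists of the statements $(a,r|1)$, $(m,a|0)$ and $(m,r|a)$. It gives $V_{mr}=V_{m0}V_{0a}V_{a1}V_{1r}$. If $r$ and $m$ are ports, then
$$V_{1m}V_{mr}V_{r0}=F_a.\tag{2}$$

An *$(a,b)$-bridge* from a port $r$ to a port $r'$ uses two new ports $m,m'$. It consists of the links $r\xrightarrow{b}m$ and $r'\xrightarrow{a}m'$, and the statements $(m',m|1)$, $(m',r|m)$ and $(r',r|m')$. It gives $V_{r'r}=V_{m'r'}^*V_{m'1}V_{1m}V_{mr}$, so by Eq. (2),
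$$V_{0r'}V_{r'r}V_{r0}=F_a^*F_b.\tag{3}$$

The remaining hypotheses are as follows.

- For each $\langle a,b;c\rangle$, take new ports $r,r'$, with an $(a,b)$-bridge and an $(e,c)$-bridge from $r$ to $r'$.
- For each equation $T_a=O$, take new ports $r,m$, a link $r\xrightarrow{a}m$, and the statement $(m,r|\emptyset)$.
- Take $(1,2|0)$, $(3,0|1)$ and a link $2\xrightarrow{g}3$.

The last item gives
$$V_{32}=V_{31}F_gV_{02}.\tag{4}$$
The conclusion of the rule is $(3,2|\emptyset)$. By construction, different conditional hypotheses involve different triples of indices.

**Proof of (i).** Take a counterexample and let $K=\overline{\mathcal R(B)}$. Every $F_a$ maps into $K$, and $F_e$ has dense range in $K$. By Eqs. (2) and (3), each $\langle a,b;c\rangle$ gives $F_a^*F_b=F_e^*F_c$, and each $T_a=O$ gives $F_a=O$.

Call $a$ *bounded* if $F_a=T_aF_e$ for a contraction $T_a$ on $K$, which is then unique. As in Douglas' lemma [4], it suffices that $\|F_af\|\le\|F_ef\|$ for all $f$. The identity
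$$\|F_\pi f\|^2=\langle F_ef,F_\pi f\rangle$$
shows that $\pi$ is bounded. Since $\|F_yf\|^2$ and $\|F_{y_x}f\|^2$ equal the same inner product, $y$ and $y_x$ are bounded too.

If $\langle a,b;c\rangle$ is imposed and $a,b$ are bounded, then $F_e^*(F_c-T_a^*T_bF_e)=O$. Since $F_e^*$ is injective on $K$, the label $c$ is bounded and $T_c=T_a^*T_b$. Going through Eq. (1) in order, we find that all labels are bounded and that the $T_x$ solve the system. The conclusion fails, so Eq. (4) gives $T_g\ne O$. Finally, $K\subset H_1$ is finite-dimensional if $X_1$ is finite-valued.

**Proof of (ii).** Take a solution of the normal form and a vector $\eta$ with $T_g\eta\ne0$. Define
$$L_0=\mathbb R\eta,\qquad L_{l+1}=\sum_a(T_aL_l+T_a^*L_l).$$
These spaces increase, and the closure of their union reduces every $T_a$. We restrict to that closure.

Choose an orthonormal basis by successively extending bases of the $L_l$. Let $\ell(\alpha)$ be the stage at which the $\alpha$-th vector appears. Then $\alpha\le N^{\ell(\alpha)}$, where $N$ is twice the number of labels. Also $(T_a)_{\alpha\beta}=0$ unless $|\ell(\alpha)-\ell(\beta)|\le1$.

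The matrix $D=t\,\mathrm{diag}(e^{-\ell(\alpha)^2})$ is small. So is $D^{-3}T_aD^4$, because its nonzero entries have $\alpha\beta\le N^{2\ell(\beta)+1}$ and modulus at most $t\exp(3(\ell(\beta)+1)^2-4\ell(\beta)^2)$. For all ports $r$ and labels $a$, prescribe
$$M_{10}=D^2,\qquad M_{1r}=M_{r0}=M_{0a}=M_{02}=M_{31}=D,\qquad M_{a1}=D^{-3}T_aD^4.\tag{5}$$
These satisfy $(1,0|r)$ and $(1,0|e)$, and give $F_a=T_aD^6$.

Use each other conditional hypothesis $(i,j|k)$ to define $M_{ij}=M_{ik}M_{kj}$. Do this first for $(1,2|0)$ and $(3,0|1)$, then for the links, and then for the bridges. Set all remaining matrices to zero.

No index is both the source and the target of a link. The only pairs defined twice are therefore the pairs $(r',r)$ joined by two bridges. By Eq. (3), the two candidates $M$ satisfy $DMD=D^6T_a^*T_bD^6$ and $DMD=D^6T_cD^6$, so they agree. By Eq. (2), the unconditional hypotheses hold. By Eq. (4), $M_{32}=DT_gD^7\ne O$. All the matrices are small, and Lemma 2 applies. $\square$

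### 2.4 Computations as operator equations

We use deterministic counter machines, which simulate Turing machines [14]. A configuration is a pair $\gamma=(q,n)$ of a state and a vector $n\in\mathbb N^d$. A transition $\tau$ from $q$ to $q'$ increments counter $i$, decrements it when it is positive, or checks that it is zero. At most one transition applies to any configuration.

Following the classical encoding of machines by words, introduce unknowns $c_i,z_i,w_q,h_\tau$. Require $c_i,z_i$ to commute with $c_j,z_j$ for $i\ne j$. For the three kinds of transition, impose respectively
$$w_q=h_\tau w_{q'}c_i,\qquad w_qc_i=h_\tau w_{q'},\qquad w_qz_i=h_\tau w_{q'}z_i.\tag{6}$$
With $W(q,n)=w_qc_1^{n_1}z_1\cdots c_d^{n_d}z_d$, it follows that
$$W(\gamma)=h_\tau W(\gamma')\quad\text{whenever $\tau$ leads from $\gamma$ to $\gamma'$.}\tag{7}$$

We will construct solutions on spaces $\ell^2(\mathbb N^d)\oplus H'$, writing $|\cdot\rangle$ for basis vectors. On the first summand, $c_i$ increments coordinate $i$, $z_i$ projects onto $n_i=0$, and $w_q|n\rangle=f(q,n)\in H'$. These operators vanish on $H'$. Eq. (6) then amounts to
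$$f(\gamma)=h_\tau f(\gamma')\quad\text{for every possible step.}\tag{8}$$

Norm estimates along infinite computations have been used for operator algebras in [13]. A different operator problem, on nonlocal games, is shown to be $\Pi^0_2$-complete in [15].

**Theorem 4.** *From a counter machine with some transitions marked, one can compute an elementary rule with the following properties in both readings.*

*(i) If the run from $\gamma_0=(q_0,0)$ has infinitely many marked steps, the rule is valid over all distributions.*

*(ii) Otherwise, it fails in (S) and in (C).*

*(iii) If the run halts, it also fails in (F) and in (G).*

*Proof.* By incrementing a spare counter after every step, we may assume that the run repeats no configuration. Add unknowns $\sigma,\rho,h'_\tau$, and write $S=\sigma^*\sigma$. Require $S$ to commute with every $h'_\tau$. Impose $h_\tau=Sh'_\tau$ for marked $\tau$, and $h_\tau=h'_\tau$ for the others. Finally, impose $\rho SW(\gamma_0)=0$ and take the target $\rho W(\gamma_0)$. We apply Theorem 3 to this system.

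If the run has at least $m$ marked steps, Eq. (7) writes $W(\gamma_0)$ as $S^m$ times a contraction. Hence
$$\|(I-S)W(\gamma_0)\|\le\max_{0\le s\le1}(1-s)s^m\le\frac1{m+1}.$$
In case (i) we get $SW(\gamma_0)=W(\gamma_0)$, so the target vanishes and there is no witness.

Otherwise, let $R$ be the set of configurations on the run. For $\gamma\in R$, let $\nu(\gamma)<\infty$ count the marked steps still to come. Take
$$H'=\ell^2(R)\otimes\mathbb R^2,\qquad S=I\otimes\mathrm{diag}(1,\tfrac12),\qquad f(\gamma)=\tfrac12|\gamma\rangle\otimes(1,2^{-\nu(\gamma)}),$$
with $\sigma=S^{1/2}$, and $f=0$ outside $R$. Let $h'_\tau$ send $|\gamma'\rangle\otimes v$ to $|\gamma\rangle\otimes v$ if the run goes from $\gamma$ to $\gamma'$ by $\tau$, and to zero if the run does not enter $\gamma'$ by $\tau$. Extend $S$ and $h'_\tau$ by zero. All these operators are contractions.

Eq. (8) holds for $\gamma\in R$ by construction. For $\gamma\notin R$ both sides vanish, because $\tau$ and $\gamma'$ determine $\gamma$. The range of $W(\gamma_0)$ is spanned by $f(\gamma_0)$, which is not parallel to $Sf(\gamma_0)$. Taking for $\rho$ the projection onto $(Sf(\gamma_0))^\perp$ gives a witness.

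If $R$ is finite, compress $\ell^2(\mathbb N^d)$ to a finite box containing all counter values of the run. The equations persist, since every $w_q$ vanishes outside the box. This witness is finite-dimensional. $\square$

This proves hardness in Theorem 1(ii). Marking every transition proves hardness in Theorem 1(iii).

### 2.5 Conditioning on two variables

The $L^2$ space of an independent pair is a tensor product. We use this to impose a compactness condition on witnesses, through an argument going back to Koopman and von Neumann [8]. Call $\xi$ *wandering* for $u$ if $\xi,u\xi,u^2\xi,\dots$ are orthogonal and have equal norms.

**Theorem 5.** *From a system with a distinguished unknown $u$, one can compute a rule whose sets have at most two elements, such that in the operator reading:*

*(i) If the rule fails, there is a witness in which $u$ has no nonzero wandering vector.*

*(ii) If there is a witness in which $u$ permutes a countably infinite orthonormal basis in finite cycles, the rule fails.*

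*Proof.* Add two labels $a,b$ to the normal form, with the equations
$$\langle a,a;e\rangle,\quad\langle b,b;e\rangle,\quad\langle\pi,a;u\rangle,\quad\langle\pi,b;u\rangle.$$
Build the rule as before, and replace $X_i$ by a pair $(X_{i'},X_{i''})$ for $i\in\{0,1,a,b\}$. Add the hypotheses $(1'',0''|a'')$ and $(1',0'|b')$, together with
$$(X_{i'},X_{j'})\perp\!\!\!\perp(X_{i''},X_{j''})\qquad\text{for }ij\in\{01,a0,a1,b0,b1\}.\tag{9}$$

**Proof of (i).** As in Theorem 3, we obtain a witness on $K$. Here $T_a,T_b$ are isometries, $T_\pi$ is an orthogonal projection, and $u=T_\pi T_a=T_\pi T_b$.

Extend all operators by the identity on the constants. By Eq. (9), the conditional expectation operators of the five pairs are tensor products. Thus
$$B=B'\otimes B'',\qquad F_e=F'\otimes F'',\qquad\mathbb R\oplus K=K'\otimes K'',$$
where $F'=B'B'^*B'$ has dense range in $K'=\overline{\mathcal R(B')}$, and likewise for the second factor.

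The hypothesis $(1'',0''|a'')$ gives $F_a=N\otimes F''$ for some $N$ with range in $K'$. Applying $F_a=T_aF_e$ to $f\otimes1$ gives $\|Nf\|\le\|F'f\|$. Therefore $T_a=u'\otimes I$ for a contraction $u'$. Similarly, $T_b=I\otimes u''$.

Let $\xi$ be wandering. Since $u$ preserves norms along its orbit, $T_\pi$ removes nothing at any step. Hence
$$u^k\xi=(u'^k\otimes I)\xi=(I\otimes u''^k)\xi.\tag{10}$$
Given $\varepsilon>0$, choose finite-rank projections $Q',Q''$ such that $Q'\otimes I$ and $I\otimes Q''$ each move $\xi$ by less than $\varepsilon$. By the two expressions in Eq. (10), they move every $u^k\xi$ by less than $\varepsilon$. The orbit therefore lies within $2\varepsilon$ of the finite-dimensional space $\mathcal R(Q'\otimes Q'')$, and so it is precompact. An orthogonal sequence of constant norm is precompact only if it is zero.

**Proof of (ii).** Index the basis by $(s,j)$, $j\in\mathbb Z/L_s$, so that $u$ increments $j$. Let $\Omega$ be the space of independent uniform variables $G_{s,j}\in\mathbb R/\mathbb Z$ and $J_s\in\mathbb Z/L_s$. Let $\theta:\Omega\to\Omega$ replace $G_{s,j}$ by $G_{s,j+1}$ and $J_s$ by $J_s+1$. On $\Omega\times\Omega$, with primes marking the two factors, define
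$$\zeta_{s,j}=\Phi^{-1}\big(G'_{s,j+J''_s}+G''_{s,j+J'_s}\bmod1\big),$$
where $\Phi$ is the normal distribution function. These are independent standard normal variables, and the family $\zeta$ is independent of each factor separately. Composition with either $\theta\times\mathrm{id}$ or $\mathrm{id}\times\theta$ sends $\zeta_{s,j}$ to $\zeta_{s,j+1}$.

Identify the basis of the witness with $\zeta$. Recall that a *Markov operator* is the conditional expectation operator of a coupling of a probability with itself. By second quantization [7, Chapter 4], every contraction $T$ on the closed span of $\zeta$ extends to a Markov operator $\Gamma(T)$ on $L^2(\sigma(\zeta))$. The map $\Gamma$ preserves products and adjoints, sends $O$ to the expectation $E$, and sends a permutation of the basis to the corresponding substitution.

Put $\hat T_e=I$, and let $\hat T_a,\hat T_b$ be composition with $\theta\times\mathrm{id}$ and $\mathrm{id}\times\theta$. For every other label, put $\hat T_c=\Gamma(T_c)E[\,\cdot\mid\zeta]$. On centered functions, these Markov operators solve the enlarged normal form, with $\hat T_g\ne O$.

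Take $D=(tI+(1-t)E)\otimes(tI+(1-t)E)$. It is self-adjoint and invertible, commutes with $\hat T_a$ and $\hat T_b$, and equals $t^2I$ on the centered functions of $\zeta$. It thus commutes with every $\hat T_c$. Define the $M_{ij}$ from $D$ and the $\hat T_c$ by Eq. (5) and the procedure following it. Each is the restriction to centered functions of $D$ times a Markov operator. Such a product has the form
$$(1-\delta)E+\delta N_{ij},\qquad\delta=1-(1-t)^2,$$
with $N_{ij}$ Markov.

For small $t$, generate variables with values in $\Omega\times\Omega$ as follows. Select at most one pair $\{i,j\}$, each with probability $\delta$. Couple that pair by $N_{ij}$, and draw all other variables independently. Then $V_{ij}=M_{ij}$ for every pair, so the original hypotheses hold and the conclusion fails. Eq. (9) holds because the five operators are tensor products. Each of the other two added hypotheses reads $t^2I=(tI)(tI)$. $\square$

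*Proof of hardness in Theorem 1(i).* Take a nonempty decidable tree of finite sequences of positive integers. Enlarge it by every sequence that dominates, coordinatewise, a node of the same length. The new tree is decidable. By König's lemma, it has an infinite branch exactly when the old one does. Code sequences by natural numbers, with the empty sequence coded by $0$.

Choose a counter machine with the following behaviour. From $(\mathrm{start};s,i,0,\dots,0)$, it halts at $(\mathrm{yes};s^\frown(i+1),0,\dots,0)$ if the extension $s^\frown(i+1)$ is in the tree. Otherwise it halts in the state $\mathrm{no}$. No transition leaves these two states, and $\mathrm{yes}$ is entered only by a zero test of counter 2.

Write $v=w_{\rm yes}$ and $W_s=W(\mathrm{yes};s,0,\dots,0)$. Add unknowns $u,h,\Lambda$ to the machine equations. Require that $\Lambda=\Lambda^*$ commute with every unknown, and impose
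$$w_{\rm no}=0,\qquad u^*u\Lambda=\Lambda,\qquad vc_2=\Lambda uv,\qquad z_2^*v^*vc_2=hw_{\rm start}.\tag{11}$$
The target is $\Lambda W_0$. We show that the rule of Theorem 5 is valid exactly when the tree has no infinite branch.

Suppose there is no infinite branch, and take a solution without nonzero wandering vectors. We prove $\Lambda W_s=O$ for every node by well-founded induction. If this holds for the children of $s$, then Eq. (7) gives $\Lambda W(\mathrm{start};s,i,0,\dots,0)=O$ for all $i\ge0$.

Write $W_s=vz_2Z$, where $Z$ collects the other counters. By Eq. (11),
$$\Lambda^{i+2}W_s^*u^{i+1}W_s=\Lambda Z^*z_2^*v^*vc_2^{i+1}z_2Z=Z^*h\,\Lambda W(\mathrm{start};s,i,0,\dots,0)=O.$$
All positive powers of $\Lambda$ have the same null space. Hence every $\xi\in\mathcal R(\Lambda W_s)$ is orthogonal to $u^k\xi$ for all $k\ge1$. Since $u$ maps $\mathcal R(\Lambda)$ isometrically into itself, $\xi$ is wandering, and so $\xi=0$. This completes the induction, and the rule is valid.

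Conversely, suppose that $m_1,m_2,\dots$ is an infinite branch. Call $s$ *live* if $m_j$ divides $s_j$ for all $j\le|s|$. Live sequences belong to the enlarged tree. Put $L_s=m_{|s|+1}$.

Consider the runs from $(\mathrm{start};s,i,0,\dots,0)$ with $s^\frown(i+1)$ live. They halt at different configurations, so they are disjoint and have no repetitions. Let $R$ be the set of their nonfinal configurations, and take
$$H'=\ell^2(R)\oplus\ell^2\{(s,j):s\text{ live},\ j\in\mathbb Z/L_s\}.$$
Put $\Lambda=\frac12I$. Let $u$ increment $j$ in the last summand and fix all other basis vectors. Define
$$f(\gamma)=\tfrac12|\gamma\rangle\quad(\gamma\in R),\qquad f(\mathrm{yes};s,i,0,\dots,0)=2^{-i-1}|s,i\bmod L_s\rangle\quad(s\text{ live}),$$
and $f=0$ elsewhere. Let $h_\tau$ send $f(\gamma')$ to $f(\gamma)$ for each $\tau$-step of these runs, and vanish on the orthogonal complement of those vectors. Eq. (8) follows as in Theorem 4, because a step into $\mathrm{yes}$ has $i=0$.

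The first three equations in (11) are immediate. If $s^\frown(i+1)$ is live, the operator $z_2^*v^*vc_2$ sends the counter vector $|s,i,0,\dots,0\rangle$ to $2^{-i-3}|s,0,\dots,0\rangle$. It annihilates all other basis vectors. Let $h$ send the basis vector of the corresponding initial configuration to $2^{-i-2}|s,0,\dots,0\rangle$, and all other basis vectors to zero. Then the fourth equation holds.

The geometric weights make $v$ and $h$ contractions, and $\Lambda W_0\ne O$. By Theorem 5(ii), the rule fails. $\square$

### 2.6 Upper bounds

*Proof of membership in Theorem 1.* For (iii), fix the alphabet sizes or Gaussian dimensions. The existence of a counterexample is then a first-order sentence about real numbers, which is decidable [19]. (For Gaussian vectors, both readings amount to a vanishing partial covariance.) Quantifying over the sizes gives a $\Pi^0_1$ condition.

For (i), encode each variable as an infinite sequence of bits, and a distribution by its cylinder probabilities. By martingale convergence, $(A,B|C)$ holds exactly when the expected covariance of cylinder functions of $X_A$ and $X_B$, given the first $k$ bits of the variables in $C$, always tends to zero. This is arithmetical in the code, so validity is $\Pi^1_1$.

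For (ii), we use a moment hierarchy, in the spirit of [5]. Let $\mathcal I$ be the smallest set of symbols that contains $f,g$ and contains $E_i[m]$ for each index $i$ and each monomial $m$ in symbols of $\mathcal I$. On $[-1,1]^{\mathcal I}$, let $X_i$ be the family of coordinates $E_i[m]$. For an integer $N\ge1$, impose the following constraints on a probability $\mu$.

1. For every monomial $m$ and every monomial $m'$ in $X_i$, require $\int(m-E_i[m])m'\,d\mu=0$.
2. For each hypothesis $(i,j|k)$, and all monomials $m$ in $X_i$ and $m'$ in $X_j$, put $\Delta=E_k[mm']-E_k[m]E_k[m']$. Require $\int\Delta\,d\mu=0$ in the operator reading, or $\int\Delta^2d\mu=0$ in the ordinary reading. For an unconditional hypothesis, require zero covariance.
3. For the conclusion, with outer indices $i,j$, require the corresponding quantity at $m=E_i[f]$, $m'=E_j[g]$ to have modulus at least $1/N$.
4. For the Hilbert-Schmidt class only, require $(\int\varphi\,d\mu)^2\le N\int\varphi^2\,d(\mu_i\otimes\mu_j)$ for all $i\ne j$ and all rational polynomials $\varphi$ in $(X_i,X_j)$. Here $\mu_i$ is the law of $X_i$.

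By density of polynomials, constraint 1 says that $E_i[m]=E[m\mid X_i]$. Constraint 4 says that $(X_i,X_j)$ has a density with squared $L^2(\mu_i\otimes\mu_j)$ norm at most $N$, that is, $\|V_{ij}\|_{HS}^2\le N-1$. A solution $\mu$ is therefore a counterexample.

Conversely, given a counterexample, choose $f,g$ bounded by one that violate the conclusion. Interpret the other symbols recursively as conditional expectations. Their joint law is a solution for some $N$.

The constraints are closed in the compact space of probabilities, so they are satisfiable exactly when every finite subset is. A finite subset involves finitely many moments, say $k$. By Carathéodory's theorem it suffices to consider measures with $k+1$ atoms, so its satisfiability is decidable [19]. Validity thus says that for every $N$ some finite subset is unsatisfiable, which is a $\Pi^0_2$ condition. $\square$

## 3 Examples

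**The two readings.** In the operator reading, $(1,3|2)$, $(2,4|3)$ and $(1,4|3)$ imply $(1,4|2)$, because
$$V_{14}=V_{13}V_{34}=V_{12}V_{23}V_{34}=V_{12}V_{24}.$$
This rule fails in the ordinary reading: take $X_3$ constant and $X_4=X_1X_2$, for independent uniform signs $X_1,X_2$.

In the other direction, the weak union axiom derives $(1,2|34)$ from $(1,23|4)$, and it fails in the operator reading. For signs with density $1+\frac14(x_1+x_2)x_3x_4$ relative to the uniform law, the hypothesis holds, while $E\,\mathrm{Cov}[X_1,X_2\mid X_3,X_4]=-1/16$.

**A law of finite alphabets.** Consider the system
$$x^*xx=x,\qquad x^*xz=z,\qquad x^*z=0,$$
with target $z$. Every vector in $\mathcal R(z)$ is wandering for $x$, so there is no finite-dimensional witness. The unilateral shift, with $z$ the projection onto its first basis vector, is a witness. Theorem 3 therefore gives an explicit rule of ordinary conditional independence that holds for all finite-valued variables. It fails for a smooth positive density, and for countably-valued variables of finite entropy.

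**Twin primes.** Apply Theorem 4 to a machine that makes a marked step whenever it finds a new pair of twin primes. The resulting elementary rule is valid over (S) if and only if there are infinitely many twin primes.

## 4 Concluding remarks

The zeros of the normalized conditional cross-covariance operator have no complete effective calculus. Regularity assumptions do not restore one. The counterexamples in Theorem 4 can have smooth densities arbitrarily close to uniform, so all their operators between disjoint sets are Hilbert-Schmidt, as the consistency theorem of [6] requires.

Our $\Pi^1_1$ lower bound uses singular couplings and the operator reading. For ordinary conditional independence with arbitrary sets, we have proved only $\Pi^0_2$-hardness, and we do not know whether that problem is also $\Pi^1_1$-complete. The exact complexity over (S) also remains to be determined.
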